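# A Short Proof and a Correction of the Capacity Theorem for Gated Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper derives the capacity theorem for gated linear networks of Veness et al. (2017) from one elementary inequality for the logistic risk. Two parts of the theorem are false as printed, and we give counterexamples to both. Convergence in time must exclude a null set, and the predictions need not have a limit in depth. We prove convergence in time outside that null set, and the calibration bound in full with a smaller constant. We also prove that deep neurons in the same or adjacent layers agree. For rich contexts and weight spaces that contain zero, such as the usual hypercubes, the limit in depth exists and equals the target.

## 1. Introduction

Every neuron of a gated linear network (GLN) predicts the label, and each is trained by its own no-regret algorithm. The capacity theorem of Veness et al. (2017, Theorem 1) makes three claims about this process: each neuron converges over time, the limiting predictions become calibrated on the context cells, and these predictions converge as the depth grows. Universality is then deduced from the last two claims.

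We give a short proof of a corrected theorem. A limiting neuron minimises a convex risk over a convex set, and each conclusion follows by comparing it with a suitable point of that set.

### 1.1 Related Work

#### 1.1.1 Gated linear networks

The only earlier argument for the capacity theorem that we know is Appendix B of Veness et al. (2017). Later work cites it for universality (Sezener et al., 2020; Veness et al., 2021). We keep two of its ideas: an induction over layers that turns regret into risk, and a sum that telescopes two layers at a time. The passage from regret to risk is the online-to-batch argument of Cesa-Bianchi et al. (2004). For a bandit algorithm built on GLNs, Sezener et al. (2020) already restrict convergence to gate patterns of positive probability, as we do.

#### 1.1.2 Information aggregation

Kearns et al. (2025) study networks of least-squares learners who see their parents' predictions. Bateni et al. (2026) treat logistic learners who pass on their logits. The weights in these models are unconstrained, so residuals are exactly orthogonal to inputs.

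Our Proposition 1 merges two inequalities from Section 3 of Bateni et al. and allows constrained weights. Its ingredients are classical: Pinsker's inequality, and the first-order condition behind the Pythagorean inequality for relative entropy (Csiszár, 1975). The freedom to rescale an iterate, which we use for universality, plays a similar role in greedy optimisation (Gao and Petrova, 2015).

#### 1.1.3 Products of projections

Many small projections can move a vector a long way while barely changing its length; see Paszkiewicz (2012, Lemma 4). Our counterexample to convergence in depth reproduces this effect inside a GLN.

### 1.2 Contribution

- **One inequality for all parts.** The original argument uses a second-order expansion with a clipped step size, a separate identity for relative entropy, Pinsker's inequality, and a martingale for each comparator in a dense set. We use one inequality, proved in a few lines, and one martingale per neuron.
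- **The calibration bound with its printed constant.** The original argument takes the relative entropy $\mathcal D(0,\beta)$ to be $-\log\beta$, although it equals $-\log(1-\beta)$. We show that the printed bound holds nevertheless.
- **A correction.** The original argument infers a limit in depth from square-summable increments. We show that this limit can fail to exist, and we prove universality without it.

### 1.3 Paper Outline

Section 2 defines the model and states the inequality. Section 3 states the theorem and compares it with the printed version. Appendices A and B contain the entire proof. Appendix C contains the counterexamples, which the proof does not use.

## 2. Gated Linear Networks

### 2.1 Notation

Logarithms are natural, $\sigma(u)=1/(1+e^{-u})$ and $\beta=\sigma(1)$. Let $\mu$ be a probability measure on the Lebesgue $\sigma$-algebra of $\mathbb R^d$, and let $f:\mathbb R^d\to[0,1]$ be measurable. The pairs $(z_t,x_t)\in\mathbb R^d\times\{0,1\}$ are independent, with $z_t\sim\mu$ and $\mathbb P(x_t=1\mid z_t)=f(z_t)$. The inner product and norm of $L^2(\mu)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

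### 2.2 Model

We describe a neuron by its logit $h$, so that its prediction is $p=\sigma(h)$. Each layer has finitely many neurons, including a bias neuron with logit $h_{i0}=1$. As in the original theorem there are no base predictors, so layer $0$ holds only the bias.

Each layer $i\ge1$ also has at least one non-bias neuron $(i,k)$. Such a neuron has a measurable context function $c_{ik}:\mathbb R^d\to\mathcal C$, where $\mathcal C$ is finite, and a convex weight space $\mathcal W_{ik}$. It keeps a vector $w_{ika}\in\mathcal W_{ik}$ for each $a\in\mathcal C$ and computes

$$h_{ik}(z)=w_{ikc_{ik}(z)}\cdot h_{i-1}(z),$$

where $h_{i-1}$ is the vector of logits of the previous layer. The sets $c^{-1}(a)$ are the *cells* of a context $c$, and $\mathcal G_i$ is the set of contexts in layer $i$. Maxima over a layer always range over its non-bias neurons.

Intersecting the cells of all contexts in layers $1,\dots,i$ cuts $\mathbb R^d$ into finitely many *atoms*. Let $Z_i$ be the union of the atoms of positive measure. Then $\mu(Z_i)=1$ and $Z_{i+1}\subseteq Z_i$.

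### 2.3 Learning

The logarithmic loss of a logit $u$ on a label $x$ is $\ell(u,x)=\log(1+e^u)-xu$. It is nonnegative and 1-Lipschitz in $u$. A superscript $(t)$ marks the weights, logits and predictions of round $t$. These weights are chosen before $(z_t,x_t)$ is drawn.

A neuron $(i,k)$ has *no regret* if, almost surely,

$$\sum_{t\le n}\ell\big(h^{(t)}_{ik}(z_t),x_t\big)\le\min_{w\in\mathcal W_{ik}^{\mathcal C}}\ \sum_{t\le n}\ell\big(w_{c_{ik}(z_t)}\cdot h^{(t)}_{i-1}(z_t),x_t\big)+o(n).\tag{1}$$

When the weight spaces are compact, online gradient descent on each cell has this property (Zinkevich, 2003).

### 2.4 An Inequality for the Logarithmic Loss

The *risk* of a bounded measurable function $h$ is

$$L(h)=\mathbb E\,\ell(h(z_1),x_1)=\int\big(\log(1+e^h)-fh\big)\,d\mu .$$

Note that $L\ge0$ and $L(0)=\log2$. The next result is proved in Appendix A.

**Proposition 1.** *Let $h$ minimise $L$ over a convex set $H$ of bounded measurable functions, and let $p=\sigma(h)$. For every bounded measurable $g$ and every $v\in H$,*

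$$L(g)-L(h)\ \ge\ 2\|\sigma(g)-p\|^2+\langle f-p,\ v-g\rangle.\tag{2}$$

## 3. Effective Capacity

Write $\Delta$ for the probability simplex on the non-bias inputs of a neuron. In layer 1 there are no such inputs, and $(-\delta,\delta)\times\Delta$ means $(-\delta,\delta)$.

Call a context *persistent* if it belongs to $\mathcal G_i$ for all large $i$. The contexts are *rich* if every bounded measurable function that integrates to zero on all cells of all persistent contexts vanishes $\mu$-almost everywhere.

**Theorem 2 (Capacity).** *Suppose that, for some $\delta>0$, every $\mathcal W_{ik}$ is compact and contains $(-\delta,\delta)\times\Delta$. Suppose also that every non-bias neuron has no regret. Then there are non-random measurable functions $p^*_{ik}:\mathbb R^d\to(0,1)$ with the following properties.*

1. *With probability one, every non-bias neuron satisfies*
$$\lim_{n\to\infty}\frac1n\sum_{t=1}^n\ \sup_{z\in Z_i}\big|p^{(t)}_{ik}(z)-p^*_{ik}(z)\big|=0 .$$

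2. *The calibration errors are square-summable:*
$$\sum_{i=1}^\infty\max_k\max_{c\in\mathcal G_{i+1}}\sum_{a\in\mathcal C}\left(\int_{c^{-1}(a)}(f-p^*_{ik})\,d\mu\right)^2\le\frac{3\log2}{8}\max\left\{2,\frac4\delta\right\}.$$

3. *The changes between layers are square-summable:*
$$\sum_{i=1}^\infty\max_{j,k}\|p^*_{i+1,k}-p^*_{ij}\|^2\le\log2 .$$

4. *If the contexts are rich and every $\mathcal W_{ik}$ contains $0$, then*
$$\lim_{i\to\infty}\max_k\|p^*_{ik}-f\|=0 .$$

The proof, in Appendix B, makes three substitutions in (2).

| Part | $g$ | $v$ |
|---|---|---|
| (1) | the current weights applied to the limiting inputs | $g$ |
| (2), (3) | a logit from the previous layer | $g$ shifted by $\pm\delta$ on each cell |
| (4) | the logit of $f$, clipped | $0$ |

**Interpretation of Theorem 2.** The hypotheses of Parts (1) to (3) are those of the printed theorem. The conclusions compare as follows.

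- The printed Part (1) takes the supremum over $\operatorname{Supp}(\mu)$. Ours implies it whenever no null atom meets the support.
- The printed Part (2) has $\log(1/\beta)>0.31$ in place of $\frac38\log2<0.26$. Ours always implies it.
- The printed Part (3) claims that $\max_k\|p^*_{ik}-p^*_\infty\|\to0$ for some $p^*_\infty:\mathbb R^d\to(0,1)$. Our Part (3) retains the consequence that the neurons of a deep layer nearly agree. Our Part (4) supplies the limit for rich contexts. The open range cannot be kept, since for $f\equiv1$ Part (2) forces the limit to be $1$.

Neither the first nor the third printed claim holds in general, as Appendix C shows.

**Proposition 3.** *Under the hypotheses of Theorem 2:*

*(a) Part (1) can fail if $Z_i$ is replaced by $\operatorname{Supp}(\mu)$.*

*(b) The sequence $(p^*_{i1})_{i\ge1}$ can fail to converge in $L^2(\mu)$. This happens with $\mu$ uniform on an interval, one non-bias neuron per layer, $|\mathcal C|=3$, and weight spaces that are cubes with side $[-1,1]$.*

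**Applications of Theorem 2.** For universality, Veness et al. (2017) take nested sets $\mathcal G_i$ such that $\lim_i\max_{c\in\mathcal G_i}\sum_a|\int_{c^{-1}(a)}r\,d\mu|$ is a norm on bounded measurable functions $r$. Such contexts are rich. With the hypercube weight spaces of that paper, Part (4) therefore shows that every measurable $f$ is learned.

For example, let $\mu$ be absolutely continuous. Suppose the persistent contexts include the indicators of $\{z:z\cdot\nu\ge b\}$ for all rational $b$ and a dense set of unit vectors $\nu$. If the signed measure $r\,d\mu$ vanishes on these half-spaces, then its projection along each such $\nu$ is zero. Its Fourier transform vanishes on a dense set, so $r=0$ almost everywhere. This is the Cramér–Wold argument, and it shows that half-space contexts are rich.

**Remark 4 (Zero weights).** Veness et al. (2017) claim universality without assuming $0\in\mathcal W_{ik}$, but their derivation relies on the claim refuted by Proposition 3(b). We do not know whether this assumption can be removed from Part (4).

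## 4. Conclusion

A single inequality accounts for convergence in time, calibration, agreement between deep neurons and universality. Convergence in depth requires a further hypothesis. Rich contexts suffice when the weight spaces contain zero.

## Appendix A. Proof of Proposition 1

Since $0<4\sigma'\le1$, real numbers $a$ and $b$ in either order satisfy

$$\int_a^b(\sigma(u)-\sigma(a))\,du\ \ge\ \int_a^b4\sigma'(u)(\sigma(u)-\sigma(a))\,du=2(\sigma(b)-\sigma(a))^2 .$$

Therefore

$$L(g)-L(h)=\int\!\!\int_{h(z)}^{g(z)}(\sigma(u)-f(z))\,du\,d\mu(z)\ \ge\ 2\|\sigma(g)-p\|^2+\langle f-p,h-g\rangle .$$

The derivative of $L$ at its minimiser $h$ in the direction $v-h$ is $\langle f-p,h-v\rangle$, and it is nonnegative. Subtracting it from the right-hand side gives (2). ∎

## Appendix B. Proof of Theorem 2

Define the limits layer by layer. Put $h^*_{i0}=1$, and let $h^*_{ik}$ minimise $L$ over the convex set

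$$H_{ik}=\big\{z\mapsto w_{c_{ik}(z)}\cdot h^*_{i-1}(z)\ :\ w\in\mathcal W_{ik}^{\mathcal C}\big\}.$$

A minimiser exists by compactness. Put $p^*_{ik}=\sigma(h^*_{ik})$.

**Part (1).** Fix a non-bias neuron $(i,k)$ with context $c$. For sequences of functions, write $g_t\sim g'_t$ if $\sum_{t\le n}\sup_{Z_i}|g_t-g'_t|=o(n)$ almost surely. We prove $h^{(t)}_{ik}\sim h^*_{ik}$ by induction on $i$. This suffices, because $\sigma$ is Lipschitz and there are countably many neurons.

Every input satisfies $h^{(t)}_{i-1,j}\sim h^*_{i-1,j}$, trivially for the bias and by induction otherwise. Let $w^*$ be weights that give $h^*_{ik}$. Since the weights are bounded,

$$g_t:=w^{(t)}_{ikc(\cdot)}\cdot h^*_{i-1}\ \sim\ h^{(t)}_{ik}\qquad\text{and}\qquad w^*_{c(\cdot)}\cdot h^{(t)}_{i-1}\ \sim\ h^*_{ik}.$$

The loss is Lipschitz, and almost surely every $z_t$ lies in $Z_i$. So (1), with comparator $w^*$, gives

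$$\sum_{t\le n}\Big(\ell(g_t(z_t),x_t)-\ell(h^*_{ik}(z_t),x_t)\Big)\le o(n).$$

The summands are uniformly bounded. Given the past, the $t$-th has mean

$$L(g_t)-L(h^*_{ik})\ \ge\ 2\|\sigma(g_t)-p^*_{ik}\|^2,$$

by (2) with $v=g=g_t\in H_{ik}$. The partial sums of uniformly bounded martingale differences are $o(n)$ almost surely. Hence $\sum_{t\le n}\|\sigma(g_t)-p^*_{ik}\|^2=o(n)$ almost surely.

The functions in $H_{ik}$ are uniformly bounded. They are also constant on the finitely many atoms of $Z_i$, each of which has positive measure. Thus $\sup_{Z_i}|g_t-h^*_{ik}|\le C\|\sigma(g_t)-p^*_{ik}\|$ with $C$ independent of $t$. The Cauchy–Schwarz inequality now gives $h^*_{ik}\sim g_t\sim h^{(t)}_{ik}$.

**Parts (2) and (3).** Take non-bias logits $g=h^*_{ij}$ and $h=h^*_{i+1,k}$, with predictions $q=\sigma(g)$ and $p=\sigma(h)$. Let $c=c_{i+1,k}$, and let $s:\mathbb R^d\to\{-1,1\}$ be constant on the cells of $c$. The weight space is closed, so both functions $g\pm\delta s$ lie in $H_{i+1,k}$. Using them as $v$ in (2) gives

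$$L(g)-L(h)\ \ge\ 2\|p-q\|^2+\delta\,|\langle f-p,s\rangle|.\tag{3}$$

Let $M_i=\max_jL(h^*_{ij})$. By (3), the non-bias risks in each layer $i$ lie in $[M_{i+1},M_i]$, so

$$L(g)-L(h)\le M_i-M_{i+2}.\tag{4}$$

Also $M_1\le\log2$, because $0\in H_{1j}$ for every $j$. The right-hand side of (4) therefore sums over $i$ to at most $2\log 2$, and Part (3) follows from (3).

For Part (2), put $R=\langle f-q,s\rangle$ and $\rho=\langle f-p,s\rangle$. By Jensen's inequality,

$$|R|\le\mathbb E|x_1-q(z_1)|=1-\mathbb E\,e^{-\ell(g(z_1),x_1)}\le1-e^{-L(g)}\le\tfrac12 .$$

Hence $R^2\le(R-\rho)^2+2R\rho\le\|p-q\|^2+|\rho|$. With $\kappa=\min\{2,\delta\}$, inequality (3) yields

$$\kappa\,\langle f-q,s\rangle^2\le L(g)-L(h).\tag{5}$$

Let $r_a=\int_{c^{-1}(a)}(f-q)\,d\mu$, and apply (5) twice. First let $s$ have the sign of $r_a$ on each cell $c^{-1}(a)$, and use (4). Then take $s\equiv1$, which is allowed for every context, and let $h$ be the non-bias logit of largest risk in layer $i+1$. This gives

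$$\kappa\Big(\sum_a|r_a|\Big)^2\le M_i-M_{i+2},\qquad\kappa\Big(\sum_ar_a\Big)^2\le M_i-M_{i+1}.$$

The two squares add up to at least $2\sum_ar_a^2$, since each cross term $|r_ar_b|+r_ar_b$ is nonnegative. Maximising over $j$ and $k$ and summing over $i$ bounds the series in Part (2) by

$$\frac{3\log2}{2\kappa}=\frac{3\log2}{8}\max\left\{2,\frac4\delta\right\}.$$

**Part (4).** Let $p_i$ be the prediction $p^*_{ik}$ that is farthest from $f$ in layer $i$. Any weak subsequential limit of $f-p_i$ in $L^2(\mu)$ is bounded by $1$ in absolute value. By Part (2) it integrates to zero on the cells of every persistent context, so by richness it is zero. Every bounded sequence in $L^2(\mu)$ has a weakly convergent subsequence, and therefore $f-p_i\to0$ weakly.

Let $g_m$ be $\log(f/(1-f))$ clipped to $[-m,m]$. The value $g_m(z)$ minimises the convex function $u\mapsto\log(1+e^u)-f(z)u$ on $[-m,m]$. So $L(g_m)$ decreases to the infimum $L_*$ of $L$ over all bounded measurable functions. Taking $g=g_m$ and $v=0$ in (2) gives

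$$2\|\sigma(g_m)-p_i\|^2\le L(g_m)-L_*+\langle f-p_i,g_m\rangle .$$

Let $i\to\infty$ and then $m\to\infty$. Since $\sigma(g_m)\to f$ uniformly, we obtain $\|f-p_i\|\to0$. ∎

## Appendix C. Proof of Proposition 3

**Part (a).** Let $\mu$ be uniform on $[0,1]$. Give a first-layer neuron the context $\mathbb 1\{z\ge1\}$ and the weight space $[-1,1]$. On each cell, let it use the weight $(-1)^t$ until that cell is first visited, and gradient descent afterwards. This affects one round per cell, so the neuron has no regret on any data sequence.

Almost surely the cell $[1,\infty)$ is never visited. The prediction at $1\in\operatorname{Supp}(\mu)$ then alternates between $\sigma(1)$ and $\sigma(-1)$. Its average distance from any fixed number does not tend to zero.

**Part (b).** Let $\mu$ be uniform on $[-3,3]$, let $f(z)=\mathbb 1\{z>0\}$ and let $\mathcal C=\{-1,0,1\}$. Each layer $i\ge 1$ has one non-bias neuron. Its weight space is $[-1,1]$ in layer 1 and $[-1,1]^2$ afterwards, so the hypotheses hold with $\delta=1$. Put

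$$P=(0,1],\qquad Q=(1,3],\qquad\varepsilon=\tfrac1{100},\qquad\theta_i=1+\varepsilon\sin(\log i),\qquad b_i=\theta_{i+1}-\theta_i .$$

Then $|b_i|\le\varepsilon/i$. We choose the contexts so that $h^*_{i1}$ equals almost everywhere an odd step function $g_i$ with these properties:

- (i) $g_i=\theta_i$ on $P$;
- (ii) any two values of $g_i$ on $Q$ differ by at most $\varepsilon$;
- (iii) $0\le L(g_1)-L(g_i)\le\sum_{j<i}b_j^2/8$.

Property (i) proves the claim, because $\mu(P)>0$ and both $1+\varepsilon$ and $1-\varepsilon$ are limit points of $(\theta_i)$. By (2) with $v=g$, minimisers are unique up to null sets, so it is enough to exhibit one in each layer.

In layer 1 use the context $\operatorname{sign}(z)$, which gives $g_1(z)=\operatorname{sign}(z)$. Now suppose $g_i$ has been constructed.

*Step 1: $g_i$ is close to $1$ on $(0,3]$.* Let $\phi(u)=\log(1+e^{-u})$, which is decreasing and 1-Lipschitz. An odd function $g$ has risk $L(g)=\frac13\int_0^3\phi(g)\,dz$. The bound in (iii) is at most $\varepsilon^2/4$, so (i) and (iii) put the mean of $\phi(g_i)$ over $Q$ within $\varepsilon$ of $\phi(1)$. With (i) and (ii), this gives $|\phi(g_i)-\phi(1)|\le2\varepsilon$ throughout $(0,3]$. Since $\phi'<-1/5$ on $[0.9,1.1]$, it follows that $0.9<g_i<1.1$ on $(0,3]$.

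*Step 2: the next context.* Let a set $N$ grow continuously from $\emptyset$ to $Q$, sweeping through the steps of $g_i$ in decreasing order of $b_ig_i$. The integral $\int_N\sigma(b_i-g_i)\,dz$ grows from $0$ to at least $2\sigma(-1.11)>0.4$. Since $\sigma(-\theta_{i+1})<0.3$, we can stop at an $N$ for which

$$\int_N\sigma(b_i-g_i)\,dz=\sigma(-\theta_{i+1}).\tag{6}$$

Let the context $c$ of layer $i+1$ be the odd extension of $\mathbb 1_P-\mathbb 1_N$. Put

$$g_{i+1}=g_i+b_ic,\qquad r=f-\sigma(g_{i+1}).$$

The residual $r$ is odd away from $0$ and equals $\sigma(-g_{i+1})$ on $(0,3]$. Equation (6) says that $r$ integrates to zero on $c^{-1}(1)=P\cup(-N)$. By symmetry it integrates to zero on the other two cells as well.

*Step 3: $g_{i+1}$ is optimal.* The weights $(ab_i,1)$ on each cell $c^{-1}(a)$ produce $g_{i+1}$. Any $v\in H_{i+1,1}$ equals $\alpha_a+\gamma_ag_i$ almost everywhere on that cell, with $\gamma_a\le1$. Both $r$ and $g_i$ have the sign of $z$ for $z\neq0$, so convexity gives

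$$L(v)-L(g_{i+1})\ \ge\ \langle r,g_{i+1}-v\rangle=\sum_a(1-\gamma_a)\int_{c^{-1}(a)}r\,g_i\,d\mu\ \ge\ 0 .$$

*Step 4: the properties persist.* Property (i) is immediate. On $Q$ we have either lowered the largest values or raised the smallest values, by $|b_i|\le\varepsilon$. This preserves (ii).

Finally, the function $b\mapsto L(g_i+bc)$ has second derivative in $[0,1/4]$, and its derivative at $b_i$ is $-\langle r,c\rangle=0$. Hence $0\le L(g_i)-L(g_{i+1})\le b_i^2/8$, which preserves (iii). ∎
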